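\documentclass{article}
\usepackage[margin=1.05in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\sgn}{sign}

\newtheorem{result}{Result}[section]
\newtheorem{lemma}[result]{Lemma}
\newtheorem{remark}[result]{Remark}

\title{Beyond margin-based selection:\\ optimal query policies for online logistic SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear classifier is trained on a stream of $n$ Gaussian samples in dimension $d$ by constant-step SGD on the logistic loss, and we control only which samples are labeled. Recent work optimizes query policies that look at the margin of each sample. We ask what the best policy of any kind achieves. Let $T=n/d$. We first prove that the best margin policies have final error of order $T^{-1/3}$ and cumulative cost of mistakes and queries of order $T^{2/3}$. General policies do much better. With the same update rule, they reach error $O(1/T)$ from $O(d\ln T)$ labels, which is optimal among all learning algorithms. For the cumulative cost, however, selection cannot fully compensate for the update rule. In the proportional regime, the minimum over all policies has exact order $T^{1/3}(\ln T)^{-1/6}$. At longer horizons it saturates at $d$, up to logarithmic factors. We also determine the optimal trade-off between errors and queries, and show that every near-optimal policy spends almost all of its queries on labels that it could have predicted. All results are proved at finite $d$.
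\end{abstract}

\section*{Introduction}

In many applications the training procedure is fixed before any data is annotated. The model is updated by stochastic gradient descent (SGD) on the cross-entropy loss, and whoever manages the annotation budget decides only which samples reach it. How much can this decision alone achieve?

\citet{cui2026} formulate the problem as one of optimal control, for a linear classifier and a Gaussian stream. They consider two objectives, the final error under a labeling budget and a cumulative cost of mistakes and queries. Their policies are functions of the margin of the incoming sample, a restriction that they list as a limitation. For the Adatron update, they find that a myopic policy has logarithmic cost. For the logistic loss, they conjecture that the same policy has error $T^{-1/3}$ and cost $T^{2/3}$, where $T=n/d$ is the number of samples per dimension. This raises the question of whether the slow rates are due to the loss, to myopia, or to the restriction to margins.

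We answer this question. Giving up myopia does not lead to better exponents. For the final error, the restriction to margins is the only obstacle. For the cumulative cost, the restriction and the loss each account for half of the exponent. Our \textbf{main contributions}, summarized in Table~\ref{tab}, are:
\begin{itemize}
\item We prove that $T^{-1/3}$ and $T^{2/3}$ are the optimal orders for margin policies. The lower bounds hold even for adaptive policies that are told the ground truth.
\item We show that selection alone can copy the output of an accurate, label-efficient active learner into the weights of logistic SGD. The number of labels needed for error $\varepsilon$ drops from $d/\varepsilon^2$ to $d\ln(1/\varepsilon)$.
\item We prove that the least cumulative cost over \emph{all} policies has order $T^{1/3}(\ln T)^{-1/6}$ in the proportional regime. The optimal policy alternates between a few informative queries, which disturb the weights, and many uninformative ones, which repair them. We show that the uninformative queries are necessary.
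\end{itemize}

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
Logistic SGD with & Labels for error $\varepsilon$ & Samples for error $\varepsilon$ & Cumulative cost\\
\midrule
the best margin policy & $d/\varepsilon^{2}$ & $d/\varepsilon^{3}$ & $T^{2/3}$\\
the best policy & $d\ln(1/\varepsilon)$ & $d/\varepsilon$ & $T^{1/3}(\ln T)^{-1/6}$\\
\bottomrule
\end{tabular}
\caption{Optimal orders, up to constant factors, when $d$ is large compared with $T$ and $1/\varepsilon$.}
\label{tab}
\end{table}

\subsection*{Related works}

\paragraph{Active learning of half-spaces.} When the learning rule can be chosen freely, error $\varepsilon$ is attainable with $O(d\ln(1/\varepsilon))$ labels and $O(d/\varepsilon)$ samples \citep{balcan2007,balcan2013}. Both orders are optimal \citep{kulkarni1993,long1995}. The Adatron update with a shrinking threshold comes within logarithmic factors \citep{dasgupta2005,yan2017}. \citet{dasgupta2005} adopt that update because the ordinary Perceptron needs $\Omega(1/\varepsilon^2)$ labels under any selection rule. We find that logistic SGD meets a similar barrier under margin policies, but escapes it under general ones.

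\paragraph{Selection and slow rates for SGD.} Analyses of selective and uncertainty sampling with gradient updates mostly concern query probabilities that depend on the model output \citep{cesa2006,mussmann2018,raj2021,liuli2023}. Without selection, \citet{kuhn2026} derive the error exponent $1/3$ for online softmax classification, and find that power-law decay of the learning rate moves it towards $1/2$. The closest work is App.~E of \citet{cui2026}, described above. We keep the learning rate constant and optimize over all policies.

\paragraph{Steering a learner through its data.} In iterative machine teaching, a teacher who \emph{knows the target} chooses the examples of an SGD learner \citep{liu2017,liu2018}. It obtains exponential convergence when it may synthesize or rescale them. We take from this literature the idea of choosing easy examples whose gradient points towards the target. Related ideas appear in selection by a proxy model \citep{coleman2020,mindermann2022} and in data ordering attacks \citep{shumailov2021}. Our policies can only filter an i.i.d.\ stream, and must learn the target through queries that also move the learner. This coupling is a case of dual control \citep{feldbaum1960}, and it produces the cost exponent $1/3$. Our lower bound builds on the relation between information gain and prediction mistakes of \citet{haussler1994}, in a way reminiscent of information-ratio arguments for bandits \citep{russo2016}.

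\section{Problem setup}

\paragraph{Online active classification.} The samples $X_1,\dots,X_n$ are i.i.d.\ $\mathcal N(0,I_d)$. The labels are $y_i=\sgn\ip{\beta,X_i}$, where $\beta$ is uniform on the unit sphere. The weights start from a fixed $v_0$ with $\|v_0\|^2=q_0>0$. At round $i$ the margin is $\omega_i=\ip{v_{i-1},X_i}$. Either the label is queried ($\sigma_i=1$), or the model predicts $\sgn\omega_i$ and gets no feedback ($\sigma_i=0$). Each query triggers one SGD step on the logistic loss:
\begin{equation}\label{eq:sgd}
v_i=v_{i-1}+\sigma_i\frac{s_i}{d}\,y_iX_i,\qquad s_i=g(y_i\omega_i),\qquad g(u)=\frac{\eta}{1+e^{u}}.
\end{equation}
The learning rate $\eta>0$ is constant. Setting $x_i=X_i/\sqrt d$ and $w_i=\sqrt d\,v_i$ gives the normalization of \citet{cui2026}.

\paragraph{Selection policies.} A \emph{policy} chooses $\sigma_i$ as a function of $X_1,\dots,X_i$, the labels already queried, and an independent random seed. It knows $n,d,\eta,v_0$, and hence the current weights. A \emph{margin policy} may use the past in any way, but sees the current sample only through $\omega_i$. This class contains all inner- and intermediate-margin schedules, as well as randomized and adaptive ones.

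\paragraph{Cost metrics.} The generalization error is $\varepsilon_i=\theta_i/\pi$, where $\theta_i=\angle(v_i,\beta)$. For a query price $\Delta>0$, the number of queries, the number of mistakes and the cumulative cost are
\[
\cQ_n=\sum_{i\le n}\sigma_i,\qquad \cM_n=\sum_{i\le n}(1-\sigma_i)\one[y_i\omega_i<0],\qquad \cR_n=\frac{\cM_n+\Delta\cQ_n}{d}.
\]
We also count the \emph{errors} $\cE_n=\sum_{i\le n}\one[y_i\omega_i<0]$, queried or not. Then $\cM_n\le\cE_n\le\cM_n+\cQ_n$ and $\E\cE_n=\E\sum_{i=0}^{n-1}\varepsilon_i$.

\paragraph{Conventions.} The positive constants $c,C$ depend only on $\eta,q_0,\Delta$ and may change from line to line. Throughout, $d$ and $T=n/d$ exceed a large enough constant, and
\[
T\le e^{\sqrt d}.
\]
This range contains the proportional regime, where $d\to\infty$ at fixed $T$. All our upper bounds hold for every fixed $\beta$.

\section{Training dynamics and margin policies}

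We first record three consequences of \eqref{eq:sgd}. When describing a single query, we drop the index and mark updated quantities with a prime.

First, the overlap $\ip{v_i,\beta}$ never decreases. Second, if $\|X\|^2\le 2d$, then
\begin{equation}\label{eq:norm}
d\,(\|v'\|^2-\|v\|^2)\le 2s(y\omega+s)\le Ce^{-|\omega|/2},
\end{equation}
because the middle term is negative when $y\omega<-\eta$. Hence $\|v_i\|^2\le q_0+C\cQ_i/d$ as long as all queried samples satisfy $\|X\|^2\le2d$.

Third, given a unit vector $b$, write $v=mb+z\nu$, with $z\ge0$ and $\nu$ a unit vector orthogonal to $b$. We call $z$ the \emph{offset} of $v$ from $b$. Let $\xi=\ip{\nu,X}$, and let $X^\perp$ be the projection of $X$ orthogonally to $b$. Then
\begin{equation}\label{eq:offset}
z'^2=z^2+\frac2d\,s\,y\,z\,\xi+\frac{s^2}{d^2}\|X^\perp\|^2 .
\end{equation}

The last term in \eqref{eq:offset} is the SGD noise. A margin policy cannot select on the sign of $y\xi$, and so cannot overcome this noise once the offset from $\beta$ is small. It can then reduce the error only by increasing $\|v\|$, which is slow by \eqref{eq:norm}. The following result, proved in App.~\ref{app:margin}, makes this precise.

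\begin{result}[Margin policies]\label{res:margin}
(i) Under any margin policy, even one that is told $\beta$, with probability at least $0.9$,
\[
\min_{i\le n}\varepsilon_i\ge c\max\big\{T^{-1/3},\,(1+\cQ_n/d)^{-1/2}\big\}.
\]
In particular, $\E\cR_n\ge cT^{2/3}$.

(ii) The policy $\sigma_i=\one[|\omega_i|\le1]$ satisfies $\E[\cQ_n+\cE_n]\le CdT^{2/3}$. If it is switched off at a uniformly random round, then $\E\varepsilon_n\le CT^{-1/3}$.
\end{result}

Thus no margin schedule can improve on the exponents that \citet{cui2026} conjecture for the myopic policy.

\section{Minimizing the final error}

A general policy has two further tools. It can build its own estimate $b$ of $\beta$ from the labels it has bought. It can also choose the size of the SGD step, since a correctly classified sample of margin $u$ produces the step $g(u)\approx\eta e^{-u}$. Given $b$ and a level $L\ge1$, we define the \emph{steering window}
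\begin{equation}\label{eq:window}
S_L(v,b)=\big\{X:\ u\le\omega\le u+1,\ \ -2L\le\xi\le-L\big\},\qquad\text{where}\quad g(u)=\min\{zL/2,\ g(1)\}.
\end{equation}
The condition on $\xi$ points the step against the offset. The condition on $\omega$ makes the step proportional to the offset when the latter is small. The window therefore moves \emph{away} from the decision boundary as training proceeds. The following result is proved in App.~\ref{app:final}.

\begin{result}[Selection can emulate other learners]\label{res:final}
Let $\ln T\le B\le T^{1/4}$. Take any stream-based active learner that reads at most $n-d\sqrt T$ samples, queries at most $Bd$ labels, and outputs a unit vector $b$. There is a policy for \eqref{eq:sgd} that runs this learner, makes at most $CBd$ queries in total, and satisfies
\[
\P\big[\|b-\beta\|\le T^{-1/3}\ \text{ and }\ \angle(v_n,b)>T^{-2}\big]\le CT^{-3}.
\]
In particular, there is a policy with $\cQ_n\le Cd\ln T$ and $\E\varepsilon_n\le C/T$.
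\end{result}

By the lower bounds of \citet{kulkarni1993} and \citet{long1995}, no learning algorithm reaches this error with fewer labels or samples, up to constant factors. The saving in labels over margin policies is exponential.

\section{Minimizing the cumulative cost}

The policy of Result~\ref{res:final} lets the weights remain inaccurate until the end of training. The cumulative cost does not allow this. Our main result gives its optimal order, in terms of
\[
F(T)=T^{1/3}(\ln T)^{-1/6}.
\]

\begin{result}[Optimal cumulative cost]\label{res:cost}
With the infimum taken over all policies,
\[
c\min\Big\{F(T),\ \frac{d}{\ln^2 d}\Big\}\ \le\ \inf\E\cR_n\ \le\ C\min\big\{F(T),\ d\ln^2T\big\}.
\]
In particular, $\inf\E\cR_n\asymp T^{1/3}(\ln T)^{-1/6}$ whenever $T\le d^3/\ln^6d$.
\end{result}

Up to logarithmic factors, the unnormalized cost $\cM_n+\Delta\cQ_n$ of the best policy is thus $\min\{d^{2/3}n^{1/3},d^2\}$. We deduce Result~\ref{res:cost} from two statements that track errors and queries separately.

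\subsection{A trade-off that binds every policy}

\begin{result}[Errors versus queries]\label{res:lower}
Suppose that a policy has $\E\cQ_n\le Bd$ and $\E\cE_n\le Md$, with $B,M\ge1$. Then
\[
BM^2\ge \frac{cT}{\sqrt{\ln T}}\qquad\text{or}\qquad B\ge\frac{cd}{\ln^2T}.
\]
\end{result}

The proof is in App.~\ref{app:lower}. Informally, a policy with $Md$ errors must locate $\beta$ to within $M/T$. Samples that are informative at this scale are rare, and collecting $d$ of them takes $dT/M$ rounds. The model misclassifies a constant fraction of them, and each of those triggers a step of size at least $\eta/2$. With $Bd$ further queries, the policy can hold the resulting offset to about $(B\ln T)^{-1/2}$ and raise $\|v\|$ to about $\sqrt B$. The error rate during this period is then $1/(B\sqrt{\ln T})$, which forces $M\gtrsim T/(MB\sqrt{\ln T})$. The second alternative is the regime where the policy can afford to undo each disturbance separately.

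\subsection{An optimal policy}\label{sec:policy}

The policy has two parameters, a budget $R$ and a tolerance $a$. It proceeds in four stages, which are specified in App.~\ref{app:cost}.
\begin{enumerate}
\item \emph{Warm start.} Learn an estimate $b$ with $\|b-\beta\|\le1/R$.
\item \emph{Transfer.} Raise $\|v\|$ to order $\sqrt R$, and steer $v$ into alignment with $b$.
\item \emph{Explore and repair.} While the offset is below a threshold proportional to $a$, refine $b$ by querying near its decision boundary. Otherwise, query only the steering window, at a level $L\asymp\sqrt{\ln R}$.
\item \emph{Freeze.} Once $b$ is accurate enough, align $v$ with it and stop querying.
\end{enumerate}

\begin{result}[Explore and repair]\label{res:upper}
Let $\ln^4T\le R\le\min\{T,d^2\}$ and $1/T\le a\le R^{-1/2}$. Suppose that $\min\{a^{-2},d\ln^2T\}\le R\ln R$. Then the above policy satisfies
\[
\cQ_n\le CRd,\qquad \E\cM_n\le Cd\big(R+(aT)^{1/2}R^{-1/4}\big).
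\]
\end{result}

\begin{proof}[Proof of Result~\ref{res:cost}]
If $F(T)\le d\ln^2T$, apply Result~\ref{res:upper} with $R=F(T)$ and $a=(R\ln R)^{-1/2}$. Otherwise, apply it with $R=d\ln^2T$ and $a=1/T$. The hypotheses hold because $\ln^2T\le d$, and in both cases $\E\cR_n\le CR$.

For the lower bound with $T\le d^3$, apply Result~\ref{res:lower} with $B=M=1+C\E\cR_n$. For $T>d^3$, count only the cost of the first $d^4$ rounds.
\end{proof}

\subsection{Comments}

\begin{remark}[The optimal trade-off]
Fix $\delta>0$, and let $T\le d^2$ and $T^\delta\le B\le F(T)$. The least value of $\E\cE_n$ among policies with $\E\cQ_n\le Bd$ has order $d\,(T/B)^{1/2}(\ln T)^{-1/4}$, with constants that also depend on $\delta$. This follows from Result~\ref{res:lower}, and from Result~\ref{res:upper} with $R=B/C$ and $a=(R\ln R)^{-1/2}$.
\end{remark}

\begin{remark}[Near-optimal policies buy labels that they can predict]\label{rem:redundant}
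Let $T\le d^2$. By Result~\ref{res:lower}, a policy whose expected cost is within a factor $A$ of the optimum has $d+\E\cQ_n\ge cA^{-2}dF(T)$. On the other hand, the Bayes prediction based on the policy's own observations is wrong on at most $d\ln(eT)$ of the queried labels in expectation (App.~\ref{app:lower}). For fixed $A$, this is a vanishing fraction as $T$ grows.
\end{remark}

\begin{remark}[Both constraints are needed]
A learner that could predict with its estimate $b$ would pay $O(\ln T)$, by Lemma~\ref{lem:halving}. A policy for \eqref{eq:sgd} that knew $\beta$ would pay $O(\ln^2T)$, by Lemma~\ref{lem:transfer} with $b=\beta$ and $R=\ln^2T$. The power law appears only when $\beta$ must be learned through queries that also drive the model.
\end{remark}

\section*{Conclusions}

For constant-step logistic SGD, margin policies are far from optimal for both objectives. A policy that also selects the direction of the gradient recovers the optimal orders of error and label complexity, and halves the exponent of the cumulative cost. No policy reduces that exponent further in the proportional regime, because informative labels force large steps.

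\subsection*{Limitations and perspectives}

We assume isotropic Gaussian samples and noiseless labels. Our policies know the horizon and maintain a second estimate, so they are of interest when the deployed model has to be the SGD iterate. We have not optimized constants or run experiments, and we do not establish the constants conjectured by \citet{cui2026} for the myopic policy. A logarithmic gap remains in Result~\ref{res:cost} when $T$ is near $d^3$ or larger. Finally, the proof of Result~\ref{res:lower} uses only that $0\le g\le\eta$, that $g\ge\eta/2$ on $(-\infty,0)$, and that $ug(u)$ is bounded above. It therefore covers the hinge loss and the Perceptron. Our upper bounds do not, since these rules cannot take small steps.

\begin{thebibliography}{99}\small
\bibitem[Balcan et~al.(2007)]{balcan2007} M.-F. Balcan, A. Broder, and T. Zhang. Margin based active learning. \emph{COLT}, 2007.
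\bibitem[Balcan and Long(2013)]{balcan2013} M.-F. Balcan and P. Long. Active and passive learning of linear separators under log-concave distributions. \emph{COLT}, 2013.
\bibitem[Blumer et~al.(1989)]{blumer1989} A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \emph{J. ACM}, 36, 1989.
\bibitem[Cesa-Bianchi et~al.(2006)]{cesa2006} N. Cesa-Bianchi, C. Gentile, and L. Zaniboni. Worst-case analysis of selective sampling for linear classification. \emph{JMLR}, 7, 2006.
\bibitem[Coleman et~al.(2020)]{coleman2020} C. Coleman et al. Selection via proxy: efficient data selection for deep learning. \emph{ICLR}, 2020.
\bibitem[Cui et~al.(2026)]{cui2026} H. Cui, F. Mignacco, and F. Mori. Towards optimal selection schedules for online active learning. arXiv:2610.23477, 2026.
\bibitem[Dasgupta et~al.(2005)]{dasgupta2005} S. Dasgupta, A. Kalai, and C. Monteleoni. Analysis of perceptron-based active learning. \emph{COLT}, 2005.
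\bibitem[Feldbaum(1960)]{feldbaum1960} A. Feldbaum. Dual control theory I. \emph{Automation and Remote Control}, 21, 1960.
\bibitem[Haussler et~al.(1994)]{haussler1994} D. Haussler, M. Kearns, and R. Schapire. Bounds on the sample complexity of Bayesian learning using information theory and the VC dimension. \emph{Machine Learning}, 14, 1994.
\bibitem[K\"uhn et~al.(2026)]{kuhn2026} M. K\"uhn, Y. Thelge, and B. Rosenow. A boundary-layer mechanism for one-third scaling in online softmax classification. arXiv:2605.22341, 2026.
\bibitem[Kulkarni et~al.(1993)]{kulkarni1993} S. Kulkarni, S. Mitter, and J. Tsitsiklis. Active learning using arbitrary binary valued queries. \emph{Machine Learning}, 11, 1993.
\bibitem[Liu and Li(2023)]{liuli2023} S. Liu and X. Li. Understanding uncertainty sampling via equivalent loss. arXiv:2307.02719, 2023.
\bibitem[Liu et~al.(2017)]{liu2017} W. Liu, B. Dai, A. Humayun, C. Tay, C. Yu, L. Smith, J. Rehg, and L. Song. Iterative machine teaching. \emph{ICML}, 2017.
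\bibitem[Liu et~al.(2018)]{liu2018} W. Liu, B. Dai, X. Li, Z. Liu, J. Rehg, and L. Song. Towards black-box iterative machine teaching. \emph{ICML}, 2018.
\bibitem[Long(1995)]{long1995} P. Long. On the sample complexity of PAC learning half-spaces against the uniform distribution. \emph{IEEE Trans. Neural Networks}, 6, 1995.
\bibitem[Mindermann et~al.(2022)]{mindermann2022} S. Mindermann et al. Prioritized training on points that are learnable, worth learning, and not yet learnt. \emph{ICML}, 2022.
\bibitem[Mussmann and Liang(2018)]{mussmann2018} S. Mussmann and P. Liang. Uncertainty sampling is preconditioned stochastic gradient descent on zero-one loss. \emph{NeurIPS}, 2018.
\bibitem[Raj and Bach(2021)]{raj2021} A. Raj and F. Bach. Convergence of uncertainty sampling for active learning. arXiv:2110.15784, 2021.
\bibitem[Russo and Van~Roy(2016)]{russo2016} D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. \emph{JMLR}, 17, 2016.
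\bibitem[Shumailov et~al.(2021)]{shumailov2021} I. Shumailov et al. Manipulating SGD with data ordering attacks. \emph{NeurIPS}, 2021.
\bibitem[Yan and Zhang(2017)]{yan2017} S. Yan and C. Zhang. Revisiting Perceptron: efficient and label-optimal learning of halfspaces. \emph{NeurIPS}, 2017.
\end{thebibliography}

\appendix

\section{Margin policies}\label{app:margin}

We prove Result~\ref{res:margin}. In this appendix, the ``past'' includes $\beta$ and the seed.

\subsection{Lower bound}

Let $\hat v=v/\|v\|$ and write $\beta=\cos\theta\,\hat v+\sin\theta\,f$, with $f$ a unit vector orthogonal to $\hat v$. Decompose $X=G\hat v+Nf+X''$. Given the past, $G$ and $N$ are standard Gaussians, $\|X''\|^2\sim\chi^2_{d-2}$, and the three are independent. The decision $\sigma$ depends on $X$ only through $G=\omega/\|v\|$.

Call a round \emph{regular} if $|G|,|N|\le d^{0.3}$ and $d/2\le\|X''\|^2\le3d/2$. This implies $\|X\|^2\le2d$. Since $n\le de^{\sqrt d}$, all rounds are regular with probability $1-o_d(1)$.

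\paragraph{Step 1: regular steps are small.} Suppose that all rounds are regular. Each step then has length at most $\eta\sqrt{2/d}\le d^{-1/3}$. If $\|v\|\le2d^{-1/3}$, then $|\omega|\le2d^{-1/30}$ and $s\ge\eta/3$, so that $d(\|v'\|^2-\|v\|^2)\ge2sy\omega+s^2/2>0$. Hence $\|v_i\|\ge d^{-1/3}$ for all $i$, and $\|v'-v\|\le Cd^{-1/6}\|v\|$.

Apply \eqref{eq:offset} with $b=\beta$ and minimize over $s$. This gives $z'^2\ge z^2(1-2\xi^2/d)$, where $\xi^2\le G^2+N^2\le 2d^{0.6}$. As $\sin\theta=z/\|v\|$, we obtain
\begin{equation}\label{eq:nojump}
|\theta'-\theta|=o_d(1),\qquad \sin\theta'\ge0.9\sin\theta .
\end{equation}
Next, $v'=A[\hat v+hy(Nf+X'')]$, with $A=\|v\|+syG/d\in[\|v\|/2,2\|v\|]$ and $h=s/(Ad)$. Therefore
\[
\cos\theta'=\frac{\cos\theta+hyN\sin\theta}{\sqrt{1+h^2(N^2+\|X''\|^2)}}.
\]
Both $h^2d$ and $|hN|$ are $o_d(1)$. For $\theta\le\pi/4$ it follows that
\begin{equation}\label{eq:D}
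\ln\cos\theta'-\ln\cos\theta\le D:=hyN\tan\theta-h^2d/8 .
\end{equation}

\paragraph{Step 2: a supermartingale.} Fix $\rho\ge1$ and a small constant $\delta>0$. Put $\tau=\delta/\rho$, $\lambda=d/(32\tau^2)$ and $Z=\{v:\theta<\pi/2,\ \sin\theta\le\tau\}$. Let $I$ be the indicator that $v\in Z$, $d^{-1/3}\le\|v\|\le\rho$ and $|G|\le d^{0.3}$. We claim that
\begin{equation}\label{eq:super}
\E[e^{\lambda D}\mid\text{past},G]\le1\qquad\text{whenever }I=1.
\end{equation}
Given the past and $G$, the pair $(s,h)$ takes a value $(s_+,h_+)$ if $y\omega>0$, and a value $(s_-,h_-)$ otherwise. We have $s_+\ge\eta e^{-|\omega|}/2$ and $s_-\ge\eta/2$. Put $\alpha_\pm=\lambda h_\pm\tan\theta$ and $\kappa_\pm=\lambda h_\pm^2d/8$. Since $\tan^2\theta\le2\tau^2$ and $A\tau\le2\delta$,
\[
\alpha_\pm^2\le\kappa_\pm/2,\qquad \kappa_\pm\ge \frac{s_\pm^2}{1024\,\delta^2}.
\]
The conditional probability that $y\omega<0$ is $\Phi(-|\omega|/(\|v\|\tan\theta))\le e^{-\omega^2/(4\delta^2)}$, where $\Phi$ is the normal distribution function. Choose $\delta$ so small that this is at most $e^{-2\omega^2}$, that $\kappa_+\ge2e^{-2|\omega|}$, and that $\kappa_-\ge4$. Using Cauchy--Schwarz on the event $y\omega<0$, we get
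\[
\E[e^{\lambda D}\mid\text{past},G]\le e^{\alpha_+^2/2-\kappa_+}+e^{\alpha_-^2-\kappa_-}e^{-\omega^2}
\le\big(1-\tfrac12e^{-2|\omega|}\big)+e^{-2-\omega^2}\le1 .
\]
This proves \eqref{eq:super}. Hence, for each $k$, the process $\exp(\lambda\sum_{l=k+1}^i\sigma_lI_lD_l)$ is a supermartingale in $i$. By the maximal inequality and a union bound over $k$, except with probability $ne^{-d/128}$, none of the sums $\sum_{l=k+1}^i\sigma_lI_lD_l$ reaches $\tau^2/4$.

\paragraph{Step 3: conclusion.} With probability $1-e^{-cd}$, $v_0\notin Z$. Suppose that $\max_i\|v_i\|\le\rho$. By \eqref{eq:nojump}, every visit to $Z$ starts with $\sin\theta\ge0.9\tau$. To reach $\sin\theta\le\tau/2$ during the visit, $\ln\cos\theta$ would have to increase by at least $\tau^2/4$. This is excluded by \eqref{eq:D} and Step 2. So $\theta_i\ge\delta/(2\rho)$ for all $i\le n$.

It remains to bound the norm. Let $\rho_*=C_1T^{1/3}$. If $\|v_i\|$ ever exceeds $\rho_*$, then by \eqref{eq:norm}
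\[
\sum_{i\le n}e^{-|\omega_i|/2}\,\one[\|v_{i-1}\|\ge\rho_*/2]\ge cd\rho_*^2 .
\]
The left side has expectation at most $Cn/\rho_*$, so this has probability at most $0.05$ when $C_1$ is large. Also $\|v_i\|^2\le q_0+C\cQ_n/d$. We apply the preceding paragraph simultaneously to the $O(\sqrt d)$ powers of two $\rho\in[1,2\rho_*]$, and obtain the bound on $\min_i\varepsilon_i$. Finally, $\E\cR_n\ge c\,\E\cE_n/d\ge cT^{2/3}$.\qed

\subsection{Upper bound}

We compare the growth of the overlap with that of the norm, as in the classical Perceptron argument. Let $\rho_i=1+\max_{k\le i}\|v_k\|$, and let $P_i\ge c/\rho_{i-1}$ be the probability of a query at round $i$ given the past. Put
\[
\Gamma_i=\ip{v_i-v_{i-1},\beta}\ge\sigma_i\,g(1)\,|\ip{\beta,X_i}|/d .
\]
The event $|\ip{\beta,X_i}|\le P_i/2$ has probability at most $P_i/2$. Moreover, given $\omega_i$, the variable $\ip{\beta,X_i}$ is Gaussian with standard deviation $\sin\theta_{i-1}$. These two facts give
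\begin{equation}\label{eq:gain}
d\,\E[\min(\Gamma_i,1)\mid\text{past}]\ge cP_i^2,\qquad d\,\E[\Gamma_i\mid\text{past}]\ge cP_i\sin\theta_{i-1}.
\end{equation}

Let $Q=1+\E\cQ_n/d$. A query increases $\|v\|^2$ by at most $C(1+\|X\|^2/d)/d$, and $\E[\sigma_i\|X_i\|^2\mid\text{past}]\le dP_i$. Hence $\E\rho_n^2\le CQ$. Since $\sum_i\Gamma_i\le2\rho_n$, the first bound in \eqref{eq:gain} gives $\E\sum_iP_i^2\le Cd\sqrt Q$. By Cauchy--Schwarz, $(Q-1)^2\le CT\sqrt Q$, and so $Q\le CT^{2/3}$.

The second bound gives $\E\sum_i\sin\theta_{i-1}\le Cd\,\E\sum_i\rho_{i-1}\Gamma_i\le CdQ$. This controls the errors in rounds with $\theta_{i-1}\le\pi/2$. Over the other rounds, the sum of $\min(\Gamma_i,1)$ is at most $\sqrt{q_0}+1$. Weighting the first bound by $\rho_{i-1}^2$ shows that their expected number is at most $Cd\,\E\rho_n^2\le CdQ$. Thus $\E\cE_n\le CdT^{2/3}$. Switching off at a uniformly random round gives expected final error $\E\cE_n/n$.\qed

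\section{Lower bound for all policies}\label{app:lower}

We prove Result~\ref{res:lower}. Put $\gamma=2000M/T$. We may assume $\gamma\le1$, since otherwise the first alternative holds.

\paragraph{Step 1: a hint and a truncation.} Given $\beta$, draw $b$ uniformly from the spherical cap of angle $\gamma$ around $\beta$. Then $b$ is uniform on the sphere, and given $b$, the vector $\beta$ is uniform on the cap of angle $\gamma$ around $b$. Let $\phi_i=\angle(v_i,b)$, and let $z_i=\|v_i\|\sin\phi_i$ be the offset from $b$. Define $\xi_i$ and $X_i^\perp$ from $v_{i-1}$ and $b$, as in \eqref{eq:offset}.

We modify the policy so that it makes no query at or after the first round $i$ where one of the following fails:
\begin{itemize}
\item[(a)] $\cQ_{i-1}\le16Bd$ and $\sum_{k<i}\phi_k\le2100Md$;
\item[(b)] $\|X_i\|^2\le2d$, $\|X_i^\perp\|^2\ge d/2$ and $\xi_i^2\le d/8$.
\end{itemize}
By Markov's inequality, with probability at least $7/8$ the original policy has $\cQ_n\le16Bd$ and $\sum_{k<n}\theta_k\le16\pi Md$. Since $\phi_k\le\theta_k+\gamma$, condition (a) then never fails. Condition (b) fails at some round with probability at most $ne^{-cd}$. So with probability at least $3/4$, the modification has no effect and $\sum_{k<n}\theta_k\le16\pi Md$. On this event, at least two thirds of the indices $k<n$ have $\theta_k\le\gamma/10$.

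From now on, all quantities refer to the modified policy. Let $\cH_i$ be generated by $b$, the seed, $X_1,\dots,X_i$ and the labels queried up to round $i$. Let $I_i$ be the indicator of (a), which is $\cH_{i-1}$-measurable and satisfies $\sigma_i\le I_i$. By \eqref{eq:norm}, we always have
\begin{equation}\label{eq:caps}
\cQ_n\le17Bd,\qquad \max_i\|v_i\|^2\le CB,\qquad \sum_{i\le n}I_iz_{i-1}\le CdM\sqrt B .
\end{equation}

\paragraph{Step 2: the policy must gain information.} Let $U$ be uniform on $\{0,\dots,n-1\}$ and independent of the rest. By Step 1, $\P[\angle(v_U,\beta)\le\gamma/10]\ge1/2$. The area of a cap of angle $\gamma$ is proportional to $\int_0^\gamma\sin^{d-2}t\,dt$, and $\sin(t/10)\le\frac15\sin t$ on $[0,1]$. So if $\beta$ were redrawn independently given $b$, the same event would have probability at most $5^{-(d-2)}$. Data processing for the relative entropy, as in Fano's inequality, gives
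\[
\mathrm I(\beta;\cH_n\mid b)\ge\tfrac12(d-2)\ln5-\ln2\ge d/2 .
\]
Let $p_i\le1/2$ be the conditional probability of the less likely value of $y_i$, given $\cH_{i-1}$ and $X_i$. Let $H$ be the binary entropy, in nats. The sample $X_i$ is independent of $(\beta,\cH_{i-1})$, and $y_i$ is a function of $(\beta,X_i)$. By the chain rule,
\begin{equation}\label{eq:info}
\frac d2\le\mathrm I(\beta;\cH_n\mid b)=\E\sum_{i\le n}h_i,\qquad h_i:=\E[\sigma_iH(p_i)\mid\cH_{i-1}].
\end{equation}

\paragraph{Step 3: information requires queried errors.} Let $k_i=\P[\sigma_i=1,\ y_i\omega_i<0\mid\cH_{i-1}]$. Both $\sigma_i$ and $\omega_i$ are determined by $\cH_{i-1}$ and $X_i$, so $k_i\ge\E[\sigma_ip_i\mid\cH_{i-1}]$. Also, $p_i$ is at most the conditional probability that $y_i\ne\sgn\ip{b,X_i}$. Since $\angle(b,\beta)\le\gamma$, this gives
\[
\E[p_i\mid\cH_{i-1},\ip{b,X_i}=t]\le\Phi(-|t|/\tan\gamma).
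\]
By Jensen's inequality and integration over $t$, $\E[\sqrt{p_i}\mid\cH_{i-1}]\le C\gamma$.

We use two bounds on the entropy. The first is $H(p)\le Cp^{2/3}$, which we combine with H\"older's inequality for the product $(\sigma_ip_i)^{1/3}\cdot p_i^{1/3}$. The second is $H(p)\le Cp\ln T+CT^{-2}$, which follows by treating $p\ge T^{-3}$ and $p<T^{-3}$ separately. They yield
\begin{equation}\label{eq:h}
h_i\le Ck_i^{1/3}\gamma^{2/3},\qquad h_i\le Ck_i\ln T+CT^{-2}.
\end{equation}

\paragraph{Step 4: queried errors must be repaired.} Let $W=dz^2$. At a query, condition (b) and \eqref{eq:offset} give
\[
W'\ge W-2sz|\xi|+s^2/2\ge W(1-4\xi^2/d)+s^2/4 .
\]
Hence $1+W'\ge(1-4\xi^2/d)(1+W+s^2/4)$. We have $4\xi^2/d\le1/2$, and $s\ge\eta/2$ when $y\omega<0$. Therefore
\[
\ln(1+W')-\ln(1+W)\ge-\frac{8\xi^2}{d}+c\,\frac{\one[y\omega<0]}{1+W}.
\]
We sum over queries and take expectations. By \eqref{eq:caps}, and because $b$ is uniform, the left side contributes at most $\ln(CBd)-\E\ln(dq_0\sin^2\phi_0)\le C+\ln B$. Each $\xi_i$ is a standard Gaussian, so
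\[
\E\sum_i\sigma_i\xi_i^2\le4\ln T\,\E\cQ_n+n\,\E\big[\xi_1^2\one[\xi_1^2>4\ln T]\big]\le CBd\ln T .
\]
We conclude that
\begin{equation}\label{eq:repair}
\E\sum_{i\le n}\frac{k_i}{1+dz_{i-1}^2}\le CB\ln T .
\end{equation}

\paragraph{Step 5: conclusion.} Consider first the rounds with $dz_{i-1}^2\le1$. By \eqref{eq:repair} and the second bound in \eqref{eq:h}, they contribute at most $CB\ln^2T+Cd/T$ to \eqref{eq:info}.

Let $\sum'$ run over the remaining rounds with $I_i=1$; rounds with $I_i=0$ have $h_i=0$. By the first bound in \eqref{eq:h}, H\"older's inequality, \eqref{eq:repair} and \eqref{eq:caps},
\begin{align*}
\E{\sum}'h_i&\le C\gamma^{2/3}\Big(\E{\sum}'\frac{k_i}{z_{i-1}^2}\Big)^{1/3}\Big(\E{\sum}'z_{i-1}\Big)^{2/3}\\
&\le C\gamma^{2/3}(dB\ln T)^{1/3}(dM\sqrt B)^{2/3}\le Cd\Big(\frac{BM^2\sqrt{\ln T}}{T}\Big)^{2/3}.
\end{align*}
The two contributions add up to at least $d/2$, and $Cd/T\le d/4$. One of the two alternatives follows.\qed

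\paragraph{Proof of the last claim in Remark~\ref{rem:redundant}.} Apply the chain rule to the original policy, with no hint. It shows that $\E\sum_i\sigma_iH(p_i)$ is at most the entropy of $(y_1,\dots,y_n)$ given the samples. By Sauer's lemma, this entropy is at most $d\ln(eT)$. The Bayes prediction is wrong with conditional probability $p_i\le H(p_i)$. This is the argument of \citet{haussler1994}.\qed

\section{Policies for the final error}\label{app:final}

In this appendix and the next, $\beta$ is fixed. All claims concern the first $n$ rounds only. We write $\mu_i$ for the probability of a mistake at round $i$ given the past, so that $\mu_i\le\varepsilon_{i-1}$.

\subsection{Three building blocks}

We bound durations by the following consequence of Chernoff's inequality, which we call the \emph{waiting bound}. Let $N\ge d$. Consider a set of rounds, with membership determined by the past, in each of which a query has conditional probability at least $p$. Except with probability $e^{-cd}$, if the set contains at most $N$ queries, then it contains at most $4N/p$ rounds.

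The second block is the localization step of \citet{balcan2007} and \citet{balcan2013}, for which we include a short proof. Given a unit vector $b$ and $\gamma\le2$, a \emph{halving} queries samples with $|\ip{b,X}|\le\gamma$ until it has $K_0d$ labels. It returns a unit vector $b'$ that satisfies $\|b'-b\|\le\gamma$ and agrees with these labels, or $b$ if there is none.

\begin{lemma}[Halving]\label{lem:halving}
There is an absolute constant $K_0$ with the following property. If $\|b-\beta\|\le\gamma$, then except with probability $e^{-cd}$, the halving uses at most $Cd/\gamma$ rounds and $\|b'-\beta\|\le\gamma/2$. This remains true if it runs only on a set of rounds whose membership is determined by the past.
\end{lemma}

\begin{proof}
The band $|\ip{b,X}|\le\gamma$ has probability between $c\gamma$ and $\gamma$, so the waiting bound gives the duration. The queried samples are i.i.d.\ Gaussians conditioned on the band.

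Let $b'$ be a unit vector with $\|b'-b\|\le\gamma$ and $\|b'-\beta\|>\gamma/2$. Let $\Pi$ project onto a three-dimensional space containing $b,b',\beta$. The event that $b'$ and $\beta$ disagree on $X$ has probability at least $\gamma/(2\pi)$, and is independent of $\|\Pi X\|$. On this event $b$ disagrees with one of them, so $|\ip{b,X}|\le\gamma\|\Pi X\|$. Hence $b'$ has error at least $c_0=\P[\|\Pi X\|\le1]/(2\pi)$ within the band.

Homogeneous half-spaces have VC dimension $d$. By \citet{blumer1989}, there is $K_0=K_0(c_0)$ such that, with probability at least $1-e^{-d}$, every half-space consistent with $K_0d$ i.i.d.\ labeled samples has error less than $c_0$.
\end{proof}

Put $\gamma_j=2^{1-j}$. Starting from any $b_0$, successive halvings produce vectors $b_j$ with $\|b_j-\beta\|\le\gamma_j$, except with probability $je^{-cd}$. Reaching $b_j$ takes $K_0dj$ labels and at most $Cd/\gamma_j$ rounds.

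\begin{lemma}[Steering]\label{lem:steer}
Let $v=mb+z\nu$ with $m,z>0$, and let $S=S_L(v,b)$ be the window \eqref{eq:window}.
\begin{itemize}
\item[(i)] Every $X\in S$ has $\ip{b,X}\ge1/\|v\|$.
\item[(ii)] If $X\in S$, $y=1$ and $\|X\|^2\le2d$, then $z'^2\le z^2-\frac cd\min\{zL,z^2L^2\}$.
\item[(iii)] We have $1\le u\le C+\max\{0,\ln(1/z)\}$ and
\[
\P[X\in S]\ge\frac cm\exp\Big(-2L^2-\frac{(u+1+2Lz)^2}{2m^2}\Big).
\]
\end{itemize}
\end{lemma}

\begin{proof}
The bounds on $u$ follow from $g(u)\le g(1)$ and $g(u)\le\eta e^{-u}$. On $S$ we have $m\ip{b,X}=\omega-z\xi\ge1$, which gives (i).

For (ii), $|(\ln g)'|\le1$ implies $g(u)/e\le s\le g(u)\le zL/2$. By \eqref{eq:offset}, $z'^2\le z^2-2s(zL-s)/d\le z^2-szL/d$.

For (iii), $\xi$ lies in $[-2L,-L]$ with probability at least $ce^{-2L^2}$. The independent Gaussian $\ip{b,X}$ must then fall in an interval of length $1/m$ contained in $[0,(u+1+2Lz)/m]$.
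\end{proof}

\subsection{Exceptional rounds}

Whenever the policy is using an estimate $b$, let $\zeta=\ip{b-\beta,X}/\|b-\beta\|$, with $\zeta=0$ if $b=\beta$. Call the round \emph{exceptional} if $\max\{|\xi|,|\zeta|\}>\ln T$, and \emph{ordinary} otherwise. By Gaussian tail bounds and Markov's inequality, except with probability $CT^{-3}$,
\begin{equation}\label{eq:good}
\max_{i\le n}\|X_i\|^2\le2d\qquad\text{and}\qquad\sum_{i\text{ exceptional}}(1+|\xi_i|)\le dT^{-20}.
\end{equation}
We work on this event. It implies $\|v_i\|\le C\sqrt T$, and it has two further consequences.
\begin{itemize}
\item[(E1)] There are at most $d$ exceptional rounds. By \eqref{eq:offset}, they increase $z^2$ by at most $T^{-18}$ in total.
\item[(E2)] If $m>0$ and $\|v\|\,\|b-\beta\|\ln T<1$, then every ordinary sample in a steering window has $y=1$. This follows from Lemma~\ref{lem:steer}(i).
\end{itemize}

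\subsection{Transferring an estimate to the weights}

Given a unit vector $b$ and a budget $R$, a \emph{transfer} has two phases.
\begin{itemize}
\item \emph{Inflation.} Query $X$ if and only if $\omega\,\sgn\ip{b,X}\le1$, until $\lceil Rd\rceil$ labels have been queried.
\item \emph{Alignment.} Query $X$ if and only if $X\in S_1(v,b)$, until $z\le T^{-2}$ or $\lceil Rd\rceil$ more labels have been queried.
\end{itemize}

\begin{lemma}[Transfer]\label{lem:transfer}
Let $K$ be a large enough constant, $K\ln T\le R\le T$, and $r=\sqrt R$. Suppose that the transfer starts after at most $Rd/K$ queries, with $\|b-\beta\|\le\min\{1/R,\,1/(r\ln^2T)\}$. Except with probability $CT^{-3}$, the following hold, with constants independent of $K$.
\begin{itemize}
\item[(i)] Inflation lasts at most $CdR^{3/2}$ rounds, each with $\mu_i\le1/R$. At all later times, $\ip{v,\beta}\ge cr$.
\item[(ii)] Alignment lasts at most $Cdr(r+\ln T)\exp(C\ln^2T/R)$ rounds, and ends with $\angle(v,b)\le z\le T^{-2}$.
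\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{eq:norm}, we have $\|v\|\le Cr/\sqrt K$ at the start, and $\|v\|\le Cr$ throughout.

(i) The query region contains $\{|\omega|\le1\}$, so it has probability at least $p=c/r$. The waiting bound gives the duration. On an unqueried sample, $v$ and $b$ make the same prediction, so $\mu_i\le\|b-\beta\|\le1/R$.

The events $|\ip{\beta,X}|\le p/4$ and $y\ne\sgn\ip{b,X}$ each have probability at most $p/4$. So a queried sample avoids both with conditional probability at least $1/2$. It then has $y\omega\le1$, and increases $\ip{v,\beta}$ by at least $g(1)p/(4d)$. Except with probability $e^{-cd}$, at least $Rd/4$ queries do so. For large $K$, the resulting gain of order $r$ is at least twice the initial norm. The overlap never decreases, and (i) follows.

(ii) During alignment, $m\ge\ip{v,\beta}-\|v\|/R\ge cr$, and (E2) applies. By Lemma~\ref{lem:steer}(ii), an ordinary query gives $z'\le z-\frac cd\min\{1,z\}$. It therefore lowers $z+\ln z$ by at least $c/d$. While $z>T^{-2}$, the derivative of $z+\ln z$ with respect to $z^2$ is at most $T^4$. By (E1), exceptional rounds raise this potential by at most $1$ in total.

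Hence $z\le T^{-2}$ is reached within $Cd(r+\ln T)$ queries. This is fewer than $Rd$ when $K$ is large. By Lemma~\ref{lem:steer}(iii), each round yields a query with probability at least $(c/r)\exp(-C\ln^2T/R)$, and the waiting bound gives the duration. Finally, $\angle(v,b)\le z/m\le z$.
\end{proof}

\subsection{Proof of Result~\ref{res:final}}

The policy first makes the queries of the given learner, whatever their effect on $v$. It then runs a transfer with $R=KB$, and stops querying. It makes at most $CBd$ queries.

If $\|b-\beta\|\le T^{-1/3}$, then Lemma~\ref{lem:transfer} applies, since $R\le KT^{1/4}$. Choose $K$ so large that $\exp(C\ln^2T/R)\le T^{1/10}$. The transfer then lasts at most $CdT^{3/8}<d\sqrt T$ rounds, so it finishes before round $n$. This proves the first claim.

For the second claim, let the learner perform halvings until $\gamma_j\le C_2/T$, stopping at round $n/2$ in any case. For a large constant $C_2$, Lemma~\ref{lem:halving} shows that it succeeds in time, except with probability $CT^{-3}$. It uses $O(d\ln T)$ labels.\qed

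\section{Policy for the cumulative cost}\label{app:cost}

We prove Result~\ref{res:upper}.

\subsection{Definition}

Put
\[
r=\sqrt R,\qquad M=R+\sqrt{aT/r},\qquad L^2=\tfrac1{20}\ln R .
\]
Let $j_0$ be the least index with $\gamma_{j_0}\le1/R$. Let $J$ be the least index $j\ge j_0$ with $\gamma_j\le M/T$. Then $J\le C\ln T$. The tolerances are $a_j=(J-j)a$ for $j_0\le j<J$, and $a_J=1/T$. Since $a\le R^{-1/2}$ and $\ln T\le R^{1/4}$,
\begin{equation}\label{eq:tol}
1/T\le a_j\le CR^{-1/4}.
\end{equation}

The policy computes $b_{j_0}$ by successive halvings, and runs a transfer to $b_{j_0}$ with budget $R$. It then runs epochs $j=j_0,\dots,J$. In epoch $j$, the offset $z$ is measured from $b_j$, and each round is treated as follows.
\begin{itemize}
\item If $z>a_j$, it is a \emph{repair} round. The sample is queried if and only if it lies in $S_L(v,b_j)$.
\item If $z\le a_j$ and $j<J$, it is an \emph{exploration} round, and is given to the halving that computes $b_{j+1}$. The epoch ends when this halving ends.
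\item If $z\le a_J$ in epoch $J$, the policy stops querying for good.
\end{itemize}
The policy also stops if $\cQ_i$ reaches $\lfloor C_\star Rd\rfloor$, for a constant $C_\star$ chosen below. This cap gives the required bound on $\cQ_n$.

We work on the event where \eqref{eq:good} holds, together with the conclusions of Lemmas~\ref{lem:halving} and~\ref{lem:transfer} and of the waiting bound. Its complement has probability at most $CT^{-3}$, and so contributes at most $Cd$ to $\E\cM_n$. Lemma~\ref{lem:transfer} applies because the warm start uses at most $Cd\ln R\le Rd/K$ labels, and because $r\ln^2T\le R$.

\subsection{The cap is never reached}

During the epochs, $\ip{v,\beta}\ge cr$ and $\|v\|\le C\sqrt{C_\star}\,r$. Take $T$ large in terms of $C_\star$. Then
\[
m\ge cr,\qquad \|v\|\gamma_j\le R^{-1/4}/2,\qquad \|v\|\gamma_j\ln T<1 ,
\]
so (E2) applies. No constant in the rest of this subsection depends on $C_\star$.

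We first bound the offset. An ordinary repair query decreases $z$. At an ordinary exploration query, $z|\xi|\le a_j\ln T\le C$. So \eqref{eq:offset} gives
\begin{equation}\label{eq:kick}
z'^2\le a_j^2+C/d .
\end{equation}
Replacing $b_j$ by $b_{j+1}$ changes $z$ by at most $\|v\|\gamma_j$. After a time when $z$ is within tolerance, at most one exploration query and one such replacement occur before $z$ is within tolerance again. Using \eqref{eq:tol}, (E1) and $d\ge\sqrt R$, we find that throughout the epochs
\begin{equation}\label{eq:zsmall}
z\le CR^{-1/4},\qquad\text{and hence}\qquad zL\le1 .
\end{equation}

We count repair queries with the potential $\Lambda=\ln\max\{1,z^2/a_j^2\}$, which is zero when the first epoch starts. It changes as follows.
\begin{itemize}
\item By Lemma~\ref{lem:steer}(ii), an ordinary repair query either lowers $\Lambda$ by at least $cL^2/d$ or brings it to zero. The latter happens at most once per exploration query, and so at most $Cd\ln T$ times.
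\item By \eqref{eq:kick}, an ordinary exploration query in epoch $j$ raises $\Lambda$ by at most $\ln(1+C/(da_j^2))$. There are at most $K_0d$ of them per epoch.
\item Each change of epoch raises $\Lambda$ by at most $2\ln T$, since $z\le1$ and $a_j\ge1/T$.
\item By (E1), exceptional rounds raise $\Lambda$ by at most $1$ in total.
\end{itemize}
The number of repair queries is therefore at most
\[
Cd\ln T+\frac{Cd}{L^2}\Big[\ln^2T+d\sum_{j=j_0}^{J-1}\ln\Big(1+\frac{C}{da_j^2}\Big)\Big].
\]
The second term in the bracket is at most $Ca^{-2}$, because $\sum_{j<J}a_j^{-2}\le2a^{-2}$. It is also at most $Cd\ln^2T$, because each logarithm is at most $C\ln T$. By hypothesis, it is thus at most $CR\ln R$. So there are at most $CRd$ repair queries.

Adding the warm start, the transfer and the exploration queries gives at most $C_3Rd$ queries, with $C_3$ independent of $C_\star$. We take $C_\star=C_3+1$. The cap is then never reached, and $cr\le m\le\|v\|\le Cr$ during the epochs.

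\subsection{Number of mistakes}

Since $\E\cM_n=\E\sum_i\mu_i$, it suffices to show that each stage contributes at most $CdM$ to $\sum_i\mu_i$. During epoch $j$, the generalization error is at most $C(z/r+\gamma_j)$.

\emph{Warm start and transfer.} The warm start lasts at most $CdR$ rounds. So does alignment, by Lemma~\ref{lem:transfer}(ii) and $\ln T\le r$. Inflation contributes at most $Cdr$.

\emph{Exploration.} Epoch $j<J$ has at most $Cd/\gamma_j$ exploration rounds, and $1/\gamma_j\le2^{j+1-J}T/M$. In these rounds $z\le a_j$. As $aT/r\le M^2$, their total contribution is at most
\[
Cd\sum_{j=j_0}^{J-1}\Big(1+\frac{a_j}{r\gamma_j}\Big)\le Cd\ln T+Cd\,\frac{aT}{rM}\sum_{k\ge1}k2^{-k}\le CdM .
\]

\emph{Repair.} In a repair round $z>1/T$, so $u+1+2Lz\le C\ln T\le m$. By Lemma~\ref{lem:steer}(iii), a query has probability at least $cR^{-1/10}/r$. By the waiting bound, there are at most $CdR\cdot rR^{1/10}$ repair rounds. By \eqref{eq:zsmall}, the error in each is at most $CR^{-1/4}/r$. Their total contribution is at most $CdR$.

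\emph{After the last query.} The error is at most $C(a_J+\gamma_J)\le CM/T$, for at most $n=dT$ rounds.

Summing the four contributions gives $\E\cM_n\le CdM$, which proves Result~\ref{res:upper}.\qed

\end{document}
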